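# A short proof of the error bound for critical points of quadratic low-rank problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uschmajew and Vandereycken proved a dichotomy for quadratic functions on the manifold of rank-$k$ matrices under a restricted isometry condition. A critical point either has a direction of sufficiently negative curvature, or it is close to every approximate low-rank solution of the associated linear equation. We give a short, self-contained proof of this theorem for all curvature and noise levels, with weaker hypotheses and smaller constants. The proof uses two test matrices: the error, and the part of the error outside the column space of the approximate solution. A comparison of two traces replaces the Eckart–Young theorem and the counting of singular values in earlier proofs. Combining the two test matrices gives the optimal constant.

## 1 Introduction

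Let $\mathcal A$ be a symmetric linear operator on $\mathbb R^{m\times n}$, let $B\in\mathbb R^{m\times n}$, and put

$$f(X)=\tfrac12\langle \mathcal A[X],X\rangle-\langle B,X\rangle ,$$

so that $\nabla f(X)=\mathcal A[X]-B$. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_2$ is the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values.

### 1.1 The rank constrained problem

Write $\mathcal M_k$ for the manifold of matrices of rank $k\ge1$, with the Frobenius metric, and $\mathcal M_{\le k}$ for the matrices of rank at most $k$. If the equation $\mathcal A[X]=B$ has an approximate solution $X_\varepsilon\in\mathcal M_{\le k}$, one may try to find it by minimizing $f$ on $\mathcal M_k$. Matrix sensing is the standard example [2]. The problem is nonconvex, so one needs to know where a local method can stop.

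The main theorem of Uschmajew and Vandereycken [9, Theorem 3.9] answers this question when $\mathcal A$ is close to the identity on low-rank matrices. Closeness is measured by the constants $\delta_j$ of Definition 3.1 below. Suppose that $X_\varepsilon$ has residual at most $\varepsilon$, and that $X$ is a critical point whose Riemannian Hessian has no eigenvalue below $-\mu$. The theorem bounds $\|X-X_\varepsilon\|$ by an explicit multiple of $\varepsilon$, provided $\delta_{2k}$ or $\delta_{3k}$ is below a threshold depending on $\mu\ge0$.

### 1.2 Contributions and earlier results

We prove the inequality

$$\|X-X_\varepsilon\|\le(2+\delta_2+\mu)\bigl(\delta_{2k}\|X-X_\varepsilon\|+\varepsilon\bigr).\tag{1.1}$$

This is Theorem 3.4. It implies both parts of [9, Theorem 3.9], which we restate as Corollary 3.5.

The idea is to project onto the column space of $X_\varepsilon$. If $Q$ is this projection, then $(I-Q)(X-X_\varepsilon)=(I-Q)X$ is a tangent vector at $X$, and criticality forces it to be small. Hence the column spaces of $X$ and $X_\varepsilon$ are close. The gradient is orthogonal to the first of these spaces, so it is almost orthogonal to the second, and therefore to the error. Since the gradient approximates the error, the error must be small.

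The proof in [9] estimates the distance from $X-\nabla f(X)$ to $\mathcal M_{\le k}$ from both sides in an auxiliary unitarily invariant norm. It needs the best approximation theorem for that norm, an analysis of how the singular values of $X$ and $\nabla f(X)$ interleave, and conversions between the ranks $k$, $2k$ and $3k$.

Ha, Liu and Barber [4] gave a short argument that excludes spurious local minima for $\delta_{2k}<1/3$; see also the relative concavity inequality of Liu and Barber [6]. In the present setting that approach requires $1+\delta_2+\mu<2(1-\delta_{2k})$. It gives nothing for $\mu\ge1$, so it does not yield the full theorem.

For $\mu=0$ the sharp threshold is $\delta_{2k}<1/2$, or $\delta_{k+\ell}<1/(1+\sqrt{\ell/k})$ if the solution has rank $\ell\le k$. This is due to R. Y. Zhang [12], initially for positive semidefinite matrices. McRae and R. Y. Zhang [7] treat rectangular matrices with noise and nuclear norm regularization.

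The closest work, and the simplest route to the full theorem that we know of, is that of T. Zhang [13, Lemmas 3.1, 3.2 and 5.1]. It is written for the noiseless case, but noise can be included by enlarging the parameter $\kappa_0$ in its Lemma 3.2. As in [11], the gradient is first compressed to the joint row and column spaces of the two matrices. One then completes a square, merges two lists of singular values, applies the Eckart–Young theorem, and argues according to how many values are retained from each list. Our proof needs none of these steps. Their place is taken by the trace inequality (2.4) and two inner products.

Several ingredients are known, and we reprove them. Lemma 2.1 and its test direction appear in [4] and, as the case $j=1$, in [9, Proposition 2.9]. Lemma 3.2 is a standard consequence of restricted isometry; compare [3, 11, 13]. The projection estimates behind Lemma 2.2 are classical in perturbation theory [8], and estimates of this kind are used in the convergence analysis of [10]. What we have not found elsewhere is their combination with the tangent vector $(I-Q)X$ to locate critical points globally.

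Sections 3.4 and 4 are not needed for the theorem of [9]. They show that a few more lines recover the sharp thresholds above and give the best error constant for every $\mu$.

## 2 Properties of critical points

### 2.1 Tangent space and Riemannian Hessian

The tangent space $T_X\mathcal M_k$ consists of the matrices $CX+XD$ with $C\in\mathbb R^{m\times m}$ and $D\in\mathbb R^{n\times n}$ [5, Proposition 4.1]. A point $X\in\mathcal M_k$ is *critical* if

$$G=\mathcal A[X]-B$$

is orthogonal to this space, that is, if $GX^T=0$ and $X^TG=0$.

At a critical point, the Riemannian Hessian $\mathcal H_X[Z,Z]$ is the second derivative of $f$ along any curve in $\mathcal M_k$ passing through $X$ with velocity $Z$ [1, Chapter 5]. The curve $t\mapsto(I+tC)X(I+tD)$ gives

$$\mathcal H_X[Z,Z]=\langle Z,\mathcal A[Z]\rangle+2\langle G,CXD\rangle,\qquad Z=CX+XD.\tag{2.1}$$

We study critical points that satisfy, for some $\mu\ge0$,

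$$\mathcal H_X[Z,Z]\ge-\mu\|Z\|^2\qquad\text{for all }Z\in T_X\mathcal M_k.\tag{2.2}$$

### 2.2 Two estimates for the gradient

**Lemma 2.1.** *Let $X\in\mathcal M_k$ be a critical point satisfying (2.2). Let $\Lambda>0$ be such that $\langle Z,\mathcal A[Z]\rangle\le\Lambda\|Z\|^2$ on $\mathcal M_{\le2}$. Then $\|G\|_2\le(\Lambda+\mu)\,\sigma_k(X)$.*

*Proof.* Assume $G\ne0$. Let $u,v$ be left and right unit singular vectors of $X$ for $\sigma=\sigma_k(X)$, and let $p,q$ be those of $G$ for $\|G\|_2$. Since $X^TG=0$, we have $p\perp u$. Take $C=pu^T$ and $D=-vq^T$. Then $Z=\sigma(pv^T-uq^T)$ has rank at most two, $\|Z\|^2=2\sigma^2$, and $CXD=-\sigma pq^T$. By (2.1) and (2.2),

$$-2\mu\sigma^2\le2\Lambda\sigma^2-2\sigma\|G\|_2.\qquad\square$$

The second estimate says that a subspace of dimension at most $k$ which almost contains the columns of $X$ is almost orthogonal to the columns of $G$.

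**Lemma 2.2.** *Let $X\in\mathcal M_k$, $X^TG=0$ and $\|G\|_2\le L\,\sigma_k(X)$. Then every orthogonal projection $Q$ on $\mathbb R^m$ of rank at most $k$ satisfies*

$$\|QG\|\le L\,\|(I-Q)X\|.\tag{2.3}$$

*Proof.* Let $P=XX^+$ be the orthogonal projection onto the column space of $X$, where $X^+$ is the pseudoinverse. Since $\operatorname{tr}Q\le k=\operatorname{tr}P$,

$$\|Q(I-P)\|^2=\operatorname{tr}Q-\operatorname{tr}(QP)\le\operatorname{tr}P-\operatorname{tr}(QP)=\|(I-Q)P\|^2.\tag{2.4}$$

Using $G=(I-P)G$ and $\|X^+\|_2=1/\sigma_k(X)$, we get

$$\|QG\|\le\|Q(I-P)\|\,\|G\|_2\le\|(I-Q)XX^+\|\,\|G\|_2\le L\,\|(I-Q)X\|.\qquad\square$$

## 3 Critical points under the RPD property

### 3.1 RPD property

We use the terminology of [9].

**Definition 3.1.** The operator $\mathcal A$ has the *$(j,\delta_j)$-RPD property* (restricted positive definiteness), where $0\le\delta_j<1$, if

$$|\langle Z,(\mathsf{Id}-\mathcal A)[Z]\rangle|\le\delta_j\|Z\|^2\qquad\text{for all }Z\in\mathcal M_{\le j}.$$

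Whenever $\delta_j$ occurs in a statement, this property is assumed. A constant that is valid for rank $j$ is also valid for all smaller ranks.

Residuals are measured in the norm $\|N\|_{\sigma,j}=(\sigma_1^2(N)+\dots+\sigma_j^2(N))^{1/2}$. We need only the familiar bound

$$|\langle N,Z\rangle|\le\|N\|_{\sigma,j}\,\|Z\|\qquad\text{for }Z\in\mathcal M_{\le j}.\tag{3.1}$$

Indeed, let $\Pi$ be the orthogonal projection onto the row space of $Z$, and let $v_i$ be the right singular vectors of $N$. Then $\langle N,Z\rangle=\langle N\Pi,Z\rangle$ and $\|N\Pi\|^2=\sum_i\sigma_i^2(N)\|\Pi v_i\|^2$, where the weights $\|\Pi v_i\|^2$ lie in $[0,1]$ and sum to at most $j$.

**Lemma 3.2.** *Let $E=X-X_\varepsilon$ have rank at most $j$, let $G=\mathcal A[X]-B$, and suppose $\|\mathcal A[X_\varepsilon]-B\|_{\sigma,j}\le\varepsilon$. Then every matrix $Z=CE$ with $C\in\mathbb R^{m\times m}$ satisfies*

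$$\langle E-G,Z\rangle\le(\delta_j\|E\|+\varepsilon)\,\|Z\|.$$

*Proof.* The matrices $CE$ form a linear space that contains $E$ and lies in $\mathcal M_{\le j}$. On this space, the symmetric bilinear form given by $\mathsf{Id}-\mathcal A$ has its eigenvalues in $[-\delta_j,\delta_j]$. Hence $\langle(\mathsf{Id}-\mathcal A)[E],Z\rangle\le\delta_j\|E\|\|Z\|$. Now use $E-G=(\mathsf{Id}-\mathcal A)[E]-(\mathcal A[X_\varepsilon]-B)$ and (3.1). $\square$

### 3.2 Noiseless case

We first state the result for an equation that has an exact solution of rank $k$.

**Theorem 3.3.** *Let $B=\mathcal A[X^*]$ with $X^*\in\mathcal M_k$, let $\mu\ge0$, and assume*

$$\delta_{2k}(2+\delta_{2k}+\mu)<1.\tag{3.2}$$

*Then $X^*$ is the only solution of $\mathcal A[X]=B$ in $\mathcal M_k$ and the only global minimizer of $f$ on $\mathcal M_k$. At every other critical point, the Riemannian Hessian has an eigenvalue below $-\mu$.*

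*Proof.* For $X\in\mathcal M_k$ with $X\ne X^*$, the RPD property gives

$$f(X)-f(X^*)=\tfrac12\langle X-X^*,\mathcal A[X-X^*]\rangle>0.$$

This proves both uniqueness claims. The last claim is Theorem 3.4 below with $X_\varepsilon=X^*$, $\varepsilon=0$ and $\delta_2=\delta_{2k}$. $\square$

This contains [9, Theorem 3.5 and Corollary 3.6]. The thresholds there are the positive roots of (3.4) below, and are more restrictive than (3.2).

### 3.3 General case

We now prove (1.1).

**Theorem 3.4.** *Let $\varepsilon,\mu\ge0$, and let $X_\varepsilon\in\mathcal M_{\le k}$ satisfy $\|\mathcal A[X_\varepsilon]-B\|_{\sigma,2k}\le\varepsilon$. Let $X\in\mathcal M_k$ be a critical point satisfying (2.2), and put $L=1+\delta_2+\mu$. Then*

$$(1-\delta_{2k}-L\delta_{2k})\,\|X-X_\varepsilon\|\le(1+L)\,\varepsilon.\tag{3.3}$$

*Proof.* Put $E=X-X_\varepsilon$ and $r=\delta_{2k}\|E\|+\varepsilon$. Let $Q$ be the orthogonal projection onto the column space of $X_\varepsilon$. The matrix

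$$W=(I-Q)E=(I-Q)X$$

is tangent at $X$, so $\langle G,W\rangle=0$. Lemma 3.2 with $Z=W$ gives

$$\|W\|^2=\langle E-G,W\rangle\le r\|W\|.$$

Thus $\|W\|\le r$, and Lemmas 2.1 and 2.2 yield $\|QG\|\le Lr$. Since $E=QE+W$, we have $\langle G,E\rangle=\langle QG,E\rangle$. Lemma 3.2 with $Z=E$ now gives

$$\|E\|^2=\langle E-G,E\rangle+\langle QG,E\rangle\le(r+Lr)\,\|E\|.$$

Hence $\|E\|\le(1+L)r$, which is (3.3). $\square$

It remains to compare the constants with those of Uschmajew and Vandereycken.

**Corollary 3.5** ([9, Theorem 3.9])**.** *Let $X$, $X_\varepsilon$, $\varepsilon$ and $\mu$ be as in Theorem 3.4.*

(i) *If*

$$\delta_2\le\delta_{2k}\le\delta_{3k}<-\Bigl(\frac{1+\sqrt2}{2\sqrt2}+\frac\mu2\Bigr)+\sqrt{\Bigl(\frac{1+\sqrt2}{2\sqrt2}+\frac\mu2\Bigr)^2+\frac1{\sqrt2}},$$

*then*

$$\|X-X_\varepsilon\|\le\Bigl(\sqrt2+\frac1{1+\delta_2+\mu}\Bigr)\frac{1+\delta_2+\mu}{1-\delta_{2k}-\sqrt2(1+\mu)\delta_{3k}-\sqrt2\,\delta_2\delta_{3k}}\;\varepsilon.$$

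(ii) *If*

$$\delta_2\le\delta_{2k}<-\Bigl(\frac34+\frac\mu2\Bigr)+\sqrt{\Bigl(\frac34+\frac\mu2\Bigr)^2+\frac12},$$

*then*

$$\|X-X_\varepsilon\|\le\Bigl(\sqrt2+\frac1{1+\delta_2+\mu}\Bigr)\frac{1+\delta_2+\mu}{1-(3+2\mu)\delta_{2k}-2\delta_2\delta_{2k}}\;\varepsilon.$$

*Proof.* Put $(c,\delta)=(\sqrt2,\delta_{3k})$ in case (i) and $(c,\delta)=(2,\delta_{2k})$ in case (ii). In both cases the asserted bound equals $(1+\sqrt2L)\varepsilon/\Delta$ with $\Delta=1-\delta_{2k}-cL\delta$, and the threshold for $\delta$ is the positive root of

$$t+c\,t\,(1+t+\mu)=1.\tag{3.4}$$

The hypothesis therefore gives $0<\Delta\le1-\delta_{2k}-L\delta_{2k}$. Since $1+L\le1+\sqrt2L$, the claim follows from (3.3). $\square$

This completes the proof of the main theorem of [9].

### 3.4 Optimal constants

Testing with one linear combination of $W$ and $QE$ improves the factor $1+L$. We also take the rank of $X_\varepsilon$ into account.

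**Theorem 3.6.** *In the setting of Theorem 3.4, suppose that $\operatorname{rank}X_\varepsilon\le\ell$, where $1\le\ell\le k$. Put*

$$\theta=L\sqrt{\ell/k},\qquad\rho=\tfrac12\bigl(\theta+\sqrt{\theta^2+4}\bigr).$$

*Then*

$$(1-\rho\,\delta_{k+\ell})\,\|X-X_\varepsilon\|\le\rho\,\varepsilon.\tag{3.5}$$

*The RPD property is needed only up to rank $k+\ell$.*

*Proof.* Keep $E$, $Q$ and $W$ as above. Put $r=\delta_{k+\ell}\|E\|+\varepsilon$, $a=\|W\|$ and $b=\|QE\|$. Since $\tau=\operatorname{tr}(QP)\ge0$, the left side of (2.4) is at most $\ell-\tau\le\frac\ell k(k-\tau)$. So (2.3) improves to $\|QG\|\le\theta a$, and

$$\langle E-G,W\rangle=a^2,\qquad\langle E-G,QE\rangle\ge b\,(b-\theta a).$$

Let $h=\max(b-\theta a,0)$ and $Z=W+(h/b)\,QE$, with $Z=W$ if $h=0$. Then $\langle E-G,Z\rangle\ge a^2+h^2=\|Z\|^2$. Lemma 3.2 with $j=k+\ell$ gives $a^2+h^2\le r^2$. Consequently

$$\|E\|^2=a^2+b^2\le a^2+(\theta a+h)^2\le\left\|\begin{bmatrix}1&0\\ \theta&1\end{bmatrix}\right\|_2^2r^2.$$

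The singular values of this $2\times2$ matrix have product $1$ and sum of squares $2+\theta^2$. As $\rho-1/\rho=\theta$, they are $\rho$ and $1/\rho$. Hence $\|E\|\le\rho r$. $\square$

With $\delta_2=\delta_{k+\ell}=\delta$, the condition $\rho\delta<1$ is equivalent to $\theta\delta<1-\delta^2$. For $\mu=0$ this is the threshold $\delta<1/(1+\sqrt{\ell/k})$ of [7, 12, 13]. For $\ell=k$ it shows that (3.2) can be relaxed to

$$\delta_{2k}(1+2\delta_{2k}+\mu)<1.\tag{3.6}$$

Table 1 compares the three estimates.

| | Threshold for $\delta_{2k}$, $\mu=0$ | Threshold for $\delta_{2k}$, $\mu=1$ | Error bound for $\mu=0$, $\delta_{2k}=1/4$ |
|---|---|---|---|
| [9, Theorem 3.9 (ii)] | 0.2807 | 0.1861 | $22.15\,\varepsilon$ |
| Theorem 3.4 | 0.4142 | 0.3027 | $5.15\,\varepsilon$ |
| Theorem 3.6, $\ell=k$ | 0.5 | 0.3660 | $3.29\,\varepsilon$ |

Table 1: Values for $\delta_2=\delta_{2k}$. Thresholds are rounded down and error bounds are rounded up.

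## 4 An extremal example

We show that equality can hold in (3.5). The operator is a rescaled version of the one in [7, Example 2], which goes back to [12]. We choose the right-hand side so as to allow for $\mu$ and $\varepsilon$.

Let $m,n\ge k+\ell$, $\mu\ge0$ and $\delta\ge0$. Put $L=1+\delta+\mu$, define $\theta$ and $\rho$ as in Theorem 3.6, and assume $\rho\delta\le1$. With the orthonormal $m\times n$ matrices

$$U=k^{-1/2}\operatorname{diag}(I_k,0_\ell,0),\qquad V=\ell^{-1/2}\operatorname{diag}(0_k,I_\ell,0),$$

define

$$\mathcal A[Z]=(1+\delta)Z-\delta\,\langle U-V,Z\rangle\,(U-V),\qquad B=\mathcal A[U]+\theta V.$$

The eigenvalues of $\mathcal A$ are $1\pm\delta$, so it has the $(j,\delta)$-RPD property for all $j$. The point $X=U$ is critical, with $G=-\theta V$ and $\|G\|_2=L\sigma_k(X)$.

To check (2.2), partition all matrices after row and column $k$. For $Z=CX+XD$ we have $Z_{22}=0$ and $(CXD)_{22}=Z_{21}Z_{12}/\sigma_k(X)$. In particular $\langle U-V,Z\rangle^2\le\|Z_{11}\|^2$. With $s=\|Z_{12}\|^2+\|Z_{21}\|^2$, it follows that

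$$\langle Z,\mathcal A[Z]\rangle\ge(1+\delta)s,\qquad 2|\langle G,CXD\rangle|\le2L\|Z_{21}\|\|Z_{12}\|\le Ls.$$

So (2.1) gives $\mathcal H_X[Z,Z]\ge-\mu s\ge-\mu\|Z\|^2$.

Finally take $X_\varepsilon=\rho V$. Using $\rho-\theta=1/\rho$, we find

$$\mathcal A[X_\varepsilon]-B=G-\mathcal A[U-\rho V]=(1/\rho-\delta)(V-\rho U).$$

This matrix has rank at most $k+\ell$. Its $\|\cdot\|_{\sigma,2k}$ norm is therefore

$$\varepsilon=(1/\rho-\delta)\sqrt{1+\rho^2}=(1/\rho-\delta)\,\|X-X_\varepsilon\|,$$

which is equality in (3.5). When $\rho\delta=1$ we obtain $\varepsilon=0$ although $X\ne X_\varepsilon$. Hence the threshold (3.6) cannot be improved for any $\mu\ge0$.

## 5 Conclusion

The error bound of Uschmajew and Vandereycken follows from one evaluation of the Hessian, one comparison of traces, and two uses of the RPD estimate in Lemma 3.2. The simplification comes from splitting the error along the column space of the approximate solution, because one of the two parts is then tangent at the critical point. The same splitting gives the optimal relation between the RPD constant, the curvature bound and the noise level.
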